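# Must Message Passing Be Trained? Random Tanh GNNs with Polynomial Gain and Precision Are Invertible in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Untrained message passing (MP) can match the Weisfeiler-Lehman (WL) test. This suggests freezing the MP layers of a graph neural network (GNN) and leaving the task to a node-wise head. Injectivity, however, does not bound the size of that head, since an injective encoder could be hard to invert.

We prove efficient invertibility for sum aggregation with tanh activation and i.i.d. Gaussian weights and biases. Consider graphs with at most $n$ nodes and $d$ binary features, and any depth $L$. Let the width, the standard deviation of the weights (the gain), and the number of bits of precision be suitable large polynomials in $n,d,L$. Then, for each input and with high probability, a polynomial-time algorithm that knows the weights recovers a node's entire depth-$L$ WL color from **one coordinate** of its last-layer embedding.

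Consequently, polynomially many independent frozen encoders of depth $2n$, followed by a polynomial-size ReLU head, can compute every WL-invariant node function that has polynomial-size circuits. For fixed maximum degree and fixed $d$, we also give a noise-tolerant decoder that works at large constant gain and width $2^{O(L)}$. We construct the heads explicitly and do not claim that gradient descent finds them.

## 1 Introduction

Message passing GNNs distinguish at most what the 1-WL test distinguishes, and injective layers attain this bound [2, 3]. The recent paper [1] argues that injectivity needs no training: a random nonlinear feature map followed by a sum should be enough. It therefore proposes a decoupled architecture, in which random MP layers encode the structure and a deep node-wise head learns the task. Frozen random propagation also performs well in experiments [4–6].

This design rests on a step that injectivity does not justify. If the encoder is injective on WL colors, then every WL-invariant target is *some* function of the embedding. There are exponentially many colors, so the head obtained this way is an exponentially large table, even when a small trained GNN solves the task. The relevant question is computational: *can a small head on untrained MP layers do everything that a small trained GNN can do?*

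A positive answer would follow from an efficient inverse of the encoder. Inverting one layer at a time is not an option, because each layer adds several unknown vectors into one vector of the same dimension. Moreover, the computation tree below a node can have exponentially many leaves. We nevertheless obtain an efficient inverse. Our contributions are as follows.

- **Inversion at every depth and degree.** For binary features, and with polynomially large width, gain and precision, one output coordinate of a Gaussian tanh encoder reveals the node's WL color in polynomial time, with high probability (Theorem 1).
- **Decoupling at polynomial cost.** One draw of polynomially many such encoders serves all graphs with at most $n$ nodes and all tasks. A ReLU head then simulates any finite-precision MP network of the same depth with polynomial overhead. At depth $2n$, it computes any WL-invariant node function with polynomial overhead over its circuit size (Theorem 2).
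- **Stable decoding at bounded degree.** For fixed degree and feature dimension, large constant gain and width $2^{O(L)}$ allow decoding under error $2^{-O(L)}$ on graphs of every size (Theorem 3). At the depth $O(\log n)$ that [1] recommends for molecules, this is polynomial width and logarithmically many stored bits per coordinate.

## 2 Related Work

**Expressivity of GNNs.** Small networks match 1-WL when their activations are analytic [7, 8] or when they implement hash functions [9]. Random max-aggregation networks separate their unfolding types at a width that is a tower in the depth [10]. These results do not give an efficient inverse, and separation by sum-based networks can deteriorate quickly with depth [11].

The closest result to Theorem 2 is due to Rosenbluth and Grohe [12]. They show that recurrent GNNs given the graph size compute all computable WL-invariant functions with polynomial overhead. Their MP layers are programmed to emulate a Turing machine, whereas ours are random. We use their representation of a color as a directed acyclic graph (DAG), and a reconstruction step that they adapt from Otto [13].

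**Inverting Random Networks.** Random ReLU networks can be inverted efficiently when their layers expand [14], and transposed weights act as an approximate inverse [15]. Theorem 3 builds on the latter idea. Lattice reduction recovers an integer vector from one precise random linear measurement [16, 17]. It also inverts a Gaussian cosine layer under exponentially small noise, while inverse-polynomial noise makes that problem hard under lattice assumptions [18]. We use lattice reduction as a subroutine. The new step is to extract the required linear measurements, for every layer, from a single output number.

**Decoupled Architectures.** Networks that apply an MLP to linearly propagated features are much less expressive than GNNs [19]. The architecture of [1] uses nonlinear random propagation instead. We bound the computational cost of that choice.

## 3 Preliminaries

Graphs are simple and undirected, with features $x_v\in\{0,1\}^d$. Identical features are allowed. We write $\|\cdot\|$ for the Euclidean norm.

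**Graph Neural Networks.** Let $h_v^{(0)}\in\mathbb R^m$ be $x_v$ padded with zeros. The *encoder* is

$$a_v^{(\ell)}=\frac1{\sqrt m}\tanh\big(W^{(\ell)}h_v^{(\ell-1)}+b^{(\ell)}\big),\qquad h_v^{(\ell)}=\frac32\,a_v^{(\ell)}+\sum_{u\in\mathcal N(v)}a_u^{(\ell)},\qquad 1\le\ell\le L. \tag{1}$$

All weights and biases are i.i.d. $\mathcal N(0,\sigma^2)$, and $\sigma$ is the *gain*. This is the layer of [1] with a bias added and with $\epsilon=1/2$. The matrix $\Theta^{(\ell)}=\sigma^{-1}[W^{(\ell)}\,|\,b^{(\ell)}]$ is standard Gaussian, and its rows are denoted $\theta_i^{(\ell)}$.

**Weisfeiler-Lehman Test.** A *color* of level $0$ is a vector in $\{0,1\}^d$. A color of level $\ell$ is a pair consisting of a color and a multiset of colors, all of level $\ell-1$. The test assigns

$$c_v^{(0)}=x_v,\qquad c_v^{(\ell)}=\big(c_v^{(\ell-1)},\{\!\{c_u^{(\ell-1)}:u\in\mathcal N(v)\}\!\}\big).$$

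Let $t_{cc'}$ be the multiplicity of $c'$ in the multiset of $c$, plus $3/2$ if $c'$ is the first entry of $c$. The row $(t_{cc'})_{c'}$ determines $c$, because its only non-integer entry marks the first entry of $c$. We call $c'$ a *child* of $c$ if $t_{cc'}>0$.

The *color DAG* of $v$ consists of the root $r=c_v^{(L)}$ and its descendants, with an arc labelled $t_{cc'}$ from each color to each child. Its level $\ell$ is

$$C_\ell=\{c_u^{(\ell)}:\operatorname{dist}(u,v)\le L-\ell\}.$$

Each level has at most $n$ vertices, so the DAG is a polynomial-size description of $r$.

Embeddings depend only on colors. We have $h_c=c$ at level $0$, and for $c$ of level $\ell$,

$$h_c=\sum_{c'}t_{cc'}a_{c'}\quad(\ell\ge1),\qquad a_c=m^{-1/2}\tanh\big(\sigma\Theta^{(\ell+1)}(h_c,1)\big)\quad(\ell<L). \tag{2}$$

A node function $f$ is *WL-invariant* if $f(G,v)=f(G',v')$ whenever $v$ and $v'$ have the same color at every level.

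**Assumptions for the Inversion Analysis.** Decoders know the weights, and running time counts bit operations. Except in Section 5.2 and Appendix C.2, graphs have at most $n$ nodes and

$$N\ge\max\{n,d,L,N_0\},\qquad m\ge N^7,\qquad \sigma\ge m^{16},\qquad P=2\sigma m^3. \tag{3}$$

Here $N_0$ is a large absolute constant, $m$ is a perfect square and $\sigma$ is an integer. We put $q=2\sqrt m$.

## 4 Inverting Training-Free Message Passing

Fix a graph and a node $v$. At large gain the encoder is close to a discrete network. We first show that this network gives distinct names to the colors. We then read those names from the exponentially small difference between the two networks. Proofs are in Appendix B.

### 4.1 A Discrete Skeleton from Saturation

Replacing tanh by the sign function defines the *skeleton*. Set $\bar h_c=c$ at level $0$, and for $c$ of level $\ell$ set

$$\bar h_c=m^{-1/2}\sum_{c'}t_{cc'}s_{c'},\qquad \bar x_c=(\bar h_c,1),\qquad u_c=\Theta^{(\ell+1)}\bar x_c,\qquad s_c=\operatorname{sign}(u_c),$$

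with the same ranges of $\ell$ as in (2). Then $q\bar x_c$ is an integer vector and $\|\bar x_c\|\le2N$.

**Proposition 1.** *With probability at least $1-N^3e^{-N/2^{20}}$, any two distinct colors $c,\tilde c$ on the same level of the DAG satisfy $\|\bar h_c-\bar h_{\tilde c}\|\ge m^{-1/2}$.*

### 4.2 Reading Arcs from the Tails

For a set $S$ of arcs, consider the hybrid network that uses tanh on $S$ and the skeleton elsewhere. It has $h_c^S=c$ at level $0$, and

$$h_c^S=\bar h_c+m^{-1/2}\sum_{c':\,(c,c')\in S}t_{cc'}\big(\tanh z^S_{c'}-s_{c'}\big),\qquad z_c^S=\sigma\Theta^{(\ell+1)}(h_c^S,1). \tag{4}$$

If $S$ contains all arcs, then $h_c^S=h_c$.

A *route* $\pi$ is a path $r=c_0\to c_1\to\dots\to c_k$ in the DAG, together with neuron indices $i_1=1$ and $i_2,\dots,i_k\in[m]$. Its *cost* is $\sum_{j=1}^k|u_{c_j,i_j}|$. Put $t_j=t_{c_{j-1}c_j}$ and $X_j=q\,s_{c_j,i_j}\bar x_{c_j}$, and define

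$$\Lambda(\pi)=\log\Big(2(4\sigma)^{k-1}m^{-k/2}\prod_{j=1}^kt_j\prod_{j=1}^{k-1}\big|\Theta^{(L-j+1)}_{i_ji_{j+1}}\big|\Big)-\frac{2\sigma}{q}\sum_{j=1}^k\big\langle\theta^{(L-j+1)}_{i_j},X_j\big\rangle. \tag{5}$$

The subtracted term is $2\sigma$ times the cost.

**Proposition 2.** *With probability at least $1-1/N$, the following holds for every proper subset $S$ of the arcs. Among the routes whose last arc is outside $S$, there is a unique cheapest one, $\pi_S$. All its other arcs lie in $S$, and*

$$\log\big|h_{r,1}-h^S_{r,1}\big|=\Lambda(\pi_S)+O(e^{-m^5}),\qquad \Lambda(\pi_S)\ge-\sigma m^3.$$

Thus the *logarithm* of the residual is a very accurate linear measurement of the skeleton at the end of one undiscovered arc.

### 4.3 Polynomial-Time Inversion

A *pattern* is a list $(i_j,t_j,X_j)_{j\le k}$ with $1\le k\le L$ in which

- $i_j\in[m]$ and $i_1=1$;
- $t_j\in\frac12\mathbb Z\cap[1,2N]$;
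- $X_j\in\mathbb Z^{m+1}$ has norm at most $m$ and last coordinate $\pm q$.

Every route gives a pattern, and (5) defines $\Lambda$ for all patterns.

The decoder receives a number $y\approx h_{r,1}$. It keeps a list of routes, stored as patterns, and the set $S$ of their last arcs. Initially the list holds only the empty route. It finds $\bar h_{r,1}$ by rounding $y$ to a multiple of $1/q$, and then repeats the following steps.

1. Compute $\rho=y-h^S_{r,1}$ to within $2^{-P}$, using (4). If $|\rho|\le2^{1-P}$, output the DAG formed by $S$ and stop.
2. For each listed route of length $k-1<L$ and each admissible pair $(i_k,t_k)$, solve $\Lambda=\log|\rho|$ for the number $\langle\theta_{i_k}^{(L-k+1)},X_k\rangle$. Obtain a candidate $X_k$ from this number by lattice reduction (Lemma 3).
3. Accept a candidate if it forms a pattern with $\big|\Lambda-\log|\rho|\big|\le2^{-m^4}$. Add it to the list and add its last arc to $S$. Vertices are named by their level and skeleton vector, and the endpoint of the new arc has $\bar x=X_k/X_{k,m+1}$.

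**Theorem 1.** *Assume (3), and fix a graph with at most $n$ nodes and a node $v$. With probability at least $1-1/N$ over the weights, the decoder outputs the color DAG of $v$ from every $y$ with $|y-h^{(L)}_{v,1}|\le2^{-P}$. It reads $O(P)$ bits of $y$ and of each weight, and runs in time polynomial in $\sigma$.*

**Remark 1.** For square $N$ one may take $m=N^7$, $\sigma=N^{112}$ and $P=2N^{133}$. All resources are then polynomial in $n,d,L$. The exponents are not optimized, and the theorem is a complexity statement rather than a practical method.

## 5 Layer Design: The Cost of Decoupling

### 5.1 Simulating Trained GNNs

Choose the parameters of Remark 1 with $N$ minimal. Run $J$ independent encoders in fixed-point arithmetic: weights and the vectors $a_v^{(\ell)}$ are rounded to $2P$ fractional bits, and sums are exact. Let $\mathbf y(G,v)\in\mathbb R^J$ collect their first output coordinates. Together these encoders form one frozen network with block-diagonal hidden weights.

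**Theorem 2.** *Let $\delta\in(0,1/2)$. For a suitable $J=O(n^2+nd+\log(1/\delta))$, the following holds with probability at least $1-\delta$. For every target $f$ below, there is a ReLU network $F$ with $F(\mathbf y(G,v))=f(G,v)$ for all graphs with at most $n$ nodes and all their nodes.*

*(a) If $f$ is an $L$-layer MP network on bit strings whose updates, as functions of a state and a multiset of neighbor states, have Boolean circuits of size $s$, then $F$ has size $\operatorname{poly}(n,d,L,s,\log(1/\delta))$.*

*(b) If $L=2n$ and $f$ is any WL-invariant node function with a Boolean circuit of size $s$, then $F$ has size $O(s)+\operatorname{poly}(n,d,\log(1/\delta))$.*

*In both cases $F$ can be constructed in polynomial time from the circuits and the encoder weights.*

**Remark 2.** Conversely, $\mathbf y$ is WL-invariant and has polynomial-size circuits. These decoupled networks, with heads of polynomial description length, therefore compute exactly the WL-invariant Boolean node functions that have polynomial-size circuits. Training the MP layers cannot enlarge this class.

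### 5.2 Stable Decoding at Bounded Degree

If the width may be polynomial in the size of the computation tree, then neither growing gain nor high output precision is needed.

**Theorem 3.** *Fix $\Delta$ and $d$. There are constants $\sigma_0$ and $C$ such that the following holds for all integers $\sigma\ge\sigma_0$, all $L\ge1$, all $\delta\in(0,1/2)$ and all $m\ge2^{CL}\log(1/\delta)$. With probability at least $1-\delta$, simultaneously for all nodes $v$ of all graphs of maximum degree at most $\Delta$, the color $c_v^{(L)}$ can be recovered in time $\operatorname{poly}(m,\log\sigma)$ from any $y\in\mathbb R^m$ with $\|y-h_v^{(L)}\|\le2^{-CL}$.*

This decoder works from the leaves upward. It passes $y$ through the transposed weights and solves one linear system per level.

**Remark 3.** The exponential width is necessary for $\Delta\ge3$ and $d\ge1$. Labelled binary trees give $2^{2^{\Omega(L)}}$ root colors. Their embeddings lie in a ball of constant radius and must be $2^{-CL}$-separated. A volume bound then gives $m\ge2^{\Omega(L)}$.

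## 6 Conclusion

At polynomially large width, gain and precision, Gaussian tanh message passing stores the WL color in an efficiently readable form at every depth. In this regime, freezing the MP layers costs only a polynomial in network size. Two questions remain open. One is whether polynomial width permits efficient decoding at logarithmic precision beyond logarithmic depth. The other is for which tasks gradient descent finds a suitable head.

## References

[1] Anonymous. Does depth really hurt GNNs? Injective message passing enables deep graph learning. Submitted to NeurIPS, 2025.

[2] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

[3] C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI, 2019.

[4] C. Gallicchio, A. Micheli. Fast and deep graph neural networks. AAAI, 2020.

[5] J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. NeurIPS, 2023.

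[6] T. Bui et al. On the effectiveness of random weights in graph neural networks. arXiv:2502.00190.

[7] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.

[8] C. Bravo, A. Kozachinskiy, C. Rojas. On dimensionality of feature vectors in MPNNs. ICML, 2024.

[9] A. Aamand et al. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. NeurIPS, 2022.

[10] X. Dai, Y. Li, B. Lin, Y. Zhai. Can graph neural networks learn colorful $k$-path? arXiv:2612.05095.

[11] Y. Davidson, N. Dym. On the Hölder stability of multiset and graph neural networks. ICLR, 2025.

[12] E. Rosenbluth, M. Grohe. Repetition makes perfect: Recurrent graph neural networks match message-passing limit. arXiv:2505.00291.

[13] M. Otto. *Bounded Variable Logics and Counting.* Springer, 1997.

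[14] Q. Lei, A. Jalal, I. Dhillon, A. Dimakis. Inverting deep generative models, one layer at a time. NeurIPS, 2019.

[15] S. Arora, Y. Liang, T. Ma. Why are deep nets reversible: A simple theory, with implications for training. arXiv:1511.05653.

[16] J. Lagarias, A. Odlyzko. Solving low-density subset sum problems. J. ACM, 1985.

[17] D. Gamarnik, I. Zadik. High dimensional linear regression using lattice basis reduction. NeurIPS, 2018.

[18] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.

[19] L. Chen, Z. Chen, J. Bruna. On graph neural networks versus graph-augmented MLPs. ICLR, 2021.

[20] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. Combinatorica, 1986.

[21] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

[22] S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization. IEEE J. Sel. Areas Inf. Theory, 2020.

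[23] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.

[24] A. Klivans, D. Spielman. Randomness efficient identity testing of multivariate polynomials. STOC, 2001.

[25] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.

## A Useful Mathematical Results

We use standard concentration inequalities and the following facts.

- If $Z\sim\mathcal N(0,s^2)$, then $\mathbb P(|Z|\le t)\le t/s$.
- The norm of a standard Gaussian vector is independent of its direction and has density at most $1$.
- Given a basis of a rank-$k$ integer lattice and an integer target, Babai's algorithm [20] finds in polynomial time a lattice point whose distance to the target is at most $2^{k/2}$ times the minimum.

The next lemma adapts an argument used for ReLU Gram matrices [21, 22].

**Lemma 1.** *Let $x_1,x_2,\dots$ be at most $k$ vectors with last coordinate $1$, norms at most $R$, and pairwise distances at least $\gamma\in(0,1]$. Then each is at distance at least $\gamma/(2R)$ from the line spanned by any other. Moreover, for standard Gaussian $g$ and any real coefficients $\beta$,*

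$$\mathbb P\Big(\Big|\sum_j\beta_j\operatorname{sign}\langle g,x_j\rangle\Big|\ge\|\beta\|_\infty\Big)\ge\frac{\gamma}{32kR^2}.$$

*Proof.* The last coordinate gives $\|x_j-\lambda x_i\|\ge|1-\lambda|$. Hence, for $i\ne j$,

$$\gamma\le\|x_j-\lambda x_i\|+|1-\lambda|R\le2R\|x_j-\lambda x_i\|.$$

For the second claim, assume $|\beta_1|=\|\beta\|_\infty$. Write $g=\xi x_1/\|x_1\|+g^\perp$ with $g^\perp\perp x_1$, and put $\eta=\gamma/(4kR^2)$. Let $E$ be the event that $|\xi|\le\eta$ and $|\langle g^\perp,x_j\rangle|>\eta R$ for all $j\ne1$.

The two conditions are independent. The first has probability at least $\eta/2$. The second has probability at least $1-2k\eta R^2/\gamma=1/2$, by the first claim.

The reflection $\xi\mapsto-\xi$ preserves $E$ and the Gaussian measure. On $E$ it flips only the first sign, so it changes the sum by $2|\beta_1|$. The sum therefore has absolute value at least $|\beta_1|$ on at least half of $E$. This has probability at least $\eta/8$. ∎

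## B Missing Proofs for Section 4

All implied constants in this appendix are absolute. We use (3), with $N_0$ large, without further mention.

### B.1 Separation of the Skeleton

We prove Proposition 1. Put $\gamma=1/(1024N^3)$, so that $\gamma\ge m^{-1/2}$. We show inductively that each level is $\gamma$-separated. This is clear at level $0$.

Condition on the first $\ell$ layers and assume the claim for $C_\ell$. For distinct $c,\tilde c\in C_{\ell+1}$, the vector $\beta=t_{c\,\cdot}-t_{\tilde c\,\cdot}$ has $\|\beta\|_\infty\ge1/2$. Apply Lemma 1 with $k=N$ and $R=2N$. The coordinates of $\sqrt m(\bar h_c-\bar h_{\tilde c})$ are independent, and each has absolute value at least $1/2$ with probability at least $\gamma/(128N^3)=8\gamma^2$.

By Chernoff's bound, at least $4m\gamma^2$ coordinates do so, except with probability $e^{-m\gamma^2}\le e^{-N/2^{20}}$. In that case $\|\bar h_c-\bar h_{\tilde c}\|^2\ge\gamma^2$. A union bound over at most $N^3$ pairs finishes the proof. ∎

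### B.2 Genericity of the Weights

**Lemma 2.** *With probability at least $1-1/N$, the conclusion of Proposition 1 and all of the following hold.*

- **(E1)** *Every entry of every $\Theta^{(\ell)}$ has absolute value in $[m^{-4},m]$. On each level $\ell<L$, the numbers $|u_{c,i}|$ for $(c,i)\in C_\ell\times[m]$, together with $0$, are pairwise at least $m^{-4}$ apart.*
- **(E2)** *For every proper subset $S$ of the arcs, one route with last arc outside $S$ is cheaper than all other such routes by at least $m^{-11}$.*
- **(E3)** *Every row $\theta$ and every nonzero $U\in\mathbb Z^{m+1}$ with $\|U\|\le4^m$ satisfy $|\langle\theta,U\rangle|>8^m2^{-m^3}$.*
- **(E4)** *If two patterns differ in length, in some $i_j$ or in some $X_j$, their values of $\Lambda$ differ by more than $2^{-m^3}$.*

*Proof.* We show that each item adds $O(1/m)$ to the failure probability of Proposition 1.

*(E1).* The bounds on the entries fail with probability $O(Lm^2\cdot m^{-4})$. Next, condition on the first $\ell$ layers and assume that level $\ell$ is $m^{-1/2}$-separated. Each $u_{c,i}$, and each $u_{c,i}\pm u_{c',i'}$ with $(c,i)\ne(c',i')$, is then a centered Gaussian with standard deviation at least $m^{-1/2}$. Over all levels there are at most $3N^3m^2\le3m^{5/2}$ such variables. Each is smaller than $m^{-4}$ in absolute value with probability at most $m^{-7/2}$.

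*(E2).* We use the isolation argument of [23, 24], with the norms of the layers as the random weights. Write $\Theta^{(\ell)}=\nu_\ell\hat\Theta^{(\ell)}$, where $\nu_\ell$ is the Frobenius norm. The skeleton vectors depend only on the directions $\hat\Theta^{(\ell)}$. The cost of a route is

$$\sum_\ell\nu_\ell\,w_\ell(\pi),$$

where $w_\ell(\pi)=|u_{c,i}|/\nu_\ell$ for the route's pair $(c,i)$ at level $\ell-1$, and $w_\ell(\pi)=0$ if the route stops earlier. These coefficients also depend only on the directions.

Under (E1) we have $\nu_\ell\le2m^2$. So for each $\ell$, the at most $Nm+1$ choices just listed give values of $w_\ell$ that are pairwise at least $m^{-6}/2$ apart. Condition only on directions with this separation property. The $\nu_\ell$ remain independent, with densities at most $1$, and distinct routes differ in some $w_\ell$.

For arcs $e,e'$, possibly equal, let $\Pi$ be the set of routes ending in $e$ or $e'$. Suppose that its two cheapest members differ in cost by less than $m^{-11}$. Choose $\ell$ at which they have different values $w,w'$. Each of the two is cheapest in $\Pi$ among the routes with its own value of $w_\ell$. Hence

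$$|(w-w')\nu_\ell+f_w-f_{w'}|<m^{-11},\qquad\text{where } f_w=\min_{\pi\in\Pi:\ w_\ell(\pi)=w}\ \sum_{j\ne\ell}\nu_jw_j(\pi).$$

Since $f_w$ and $f_{w'}$ do not depend on $\nu_\ell$, this event has probability at most $4m^{-5}$. There are at most $4N^9m^2$ choices of $(e,e',\ell,w,w')$, so the total is $O(1/m)$.

Finally, for any $S$, the two cheapest routes ending outside $S$ are the two cheapest members of some such $\Pi$. Thus (E2) holds for all $S$ simultaneously.

*(E3).* Each $\langle\theta,U\rangle$ is Gaussian with variance at least $1$, and there are $2^{O(m^2)}$ pairs $(\theta,U)$.

*(E4).* Every $X_j$ is nonzero, and different positions $j$ use different layers. The linear parts of (5) for the two patterns are therefore different linear forms in the weights. So some entry $\xi$ has a coefficient $\alpha$ in their difference with $|\alpha|\ge2\sigma/q$.

Given all other entries, the difference of the two values of $\Lambda$ is

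$$\alpha\xi+\beta\log|\xi|+\text{const},\qquad\beta\in\{0,\pm1\}.$$

On each of the two half-lines $|\xi|\ge m^{-4}$, its derivative has constant sign and absolute value at least $2\sigma/q-m^4\ge1$. So the probability that (E1) holds and this pair violates (E4) is $O(2^{-m^3})$. There are only $2^{O(Lm\log m)}$ pairs of patterns. ∎

The rest of this appendix is deterministic and assumes the conclusions of Lemma 2.

### B.3 The Leading Term of the Residual

We prove Proposition 2.

*Step 1: all hybrids are saturated.* Put $\varepsilon=e^{-\sigma/m^4}$. We claim that for all $S$ and $c$,

$$\|h_c^S-\bar h_c\|_\infty\le\varepsilon,\qquad\|z_c^S-\sigma u_c\|_\infty\le\sigma m^2\varepsilon\le e^{-m^{11}}, \tag{6}$$

where the second bound concerns levels below $L$. The first bound is trivial at level $0$, and on each level it implies the second by (E1). Since $|u_{c,i}|\ge m^{-4}$, the second bound shows that $z^S_{c,i}$ has sign $s_{c,i}$ and that

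$$|\tanh z^S_{c,i}-s_{c,i}|\le2e^{-2|z^S_{c,i}|}\le2e^2\varepsilon^2.$$

The labels leaving a vertex sum to at most $2N$, and $4Ne^2\varepsilon^2\le\varepsilon$. So (4) gives the first bound on the next level.

*Step 2: expansion over routes.* Put $D_c=h_c-h_c^S$, and let $z_c$ be the true preactivation. For $c$ of level $\ell\ge1$, the mean value theorem gives the exact identity

$$D_{c,i}=\sum_{(c,c')\in S}\frac{t_{cc'}}{\sqrt m}\,\sigma\operatorname{sech}^2(\zeta_{c',i})\sum_{i'=1}^m\Theta^{(\ell)}_{ii'}D_{c',i'}+\sum_{(c,c')\notin S}\frac{t_{cc'}}{\sqrt m}\big(\tanh z_{c',i}-s_{c',i}\big).$$

Here both outer sums run over arcs leaving $c$, and $\zeta_{c',i}$ lies between $z_{c',i}$ and $z^S_{c',i}$. By (6),

$$\operatorname{sech}^2\zeta_{c',i}=4e^{-2\sigma|u_{c',i}|}\big(1+O(e^{-m^{11}})\big),$$

$$\tanh z_{c',i}-s_{c',i}=-2s_{c',i}\,e^{-2\sigma|u_{c',i}|}\big(1+O(e^{-m^{11}})\big).$$

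Unroll the identity from $(r,1)$, using $D_c=0$ at level $0$. This gives

$$D_{r,1}=\sum_\pi\pm\,e^{\Lambda(\pi)}\big(1+O(Le^{-m^{11}})\big), \tag{7}$$

where $\pi$ runs over the routes whose last arc is their only arc outside $S$.

*Step 3: one term dominates.* Let $\pi_S$ be the route given by (E2). Its earlier arcs lie in $S$, since otherwise a proper prefix would be a cheaper route ending outside $S$. So $\pi_S$ occurs in (7).

There are at most $L(Nm)^L$ routes. By (E1), the logarithmic term in (5) has absolute value $O(L\log\sigma)$. Relative to $e^{\Lambda(\pi_S)}$, the other terms of (7) therefore total at most

$$\exp\big(O(L\log\sigma)-2\sigma m^{-11}\big)\le e^{-m^5}.$$

This proves the first estimate. Finally, $|u_{c,i}|\le2Nm\sqrt{m+1}\le m^2$, so

$$\Lambda(\pi_S)\ge-2\sigma Lm^2-O(L\log\sigma)\ge-\sigma m^3.\qquad∎$$

### B.4 Correctness of the Decoder

The following lattice step is standard [16, 17].

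**Lemma 3.** *Let $\theta$ be a row of some $\Theta^{(\ell)}$, and let $X\in\mathbb Z^{m+1}$ satisfy $\|X\|\le m$. Then $X$ can be computed in polynomial time from $\theta$ and any $Y$ with $|Y-\langle\theta,X\rangle|\le2^{-m^4}$.*

*Proof.* Put $M=2^{m^3}$. Choose an integer vector $g$ with $\|g-M\theta\|_\infty\le1$, and an integer $Y'$ within $1$ of $MY$. Apply Babai's algorithm to the lattice $\{(Z,\langle g,Z\rangle):Z\in\mathbb Z^{m+1}\}$ and the target $(0,Y')$.

The lattice point given by $X$ is within $\|X\|+\|X\|_1+2\le m^2$ of the target. So the returned point, given by $Z$, is within $2^mm^2$. For $U=Z-X$ it follows that $\|U\|\le4^m$ and $|\langle g,U\rangle|\le4^m$. Hence

$$|\langle\theta,U\rangle|\le(4^m+\|U\|_1)/M\le8^m/M,$$

and (E3) forces $U=0$. ∎

*Proof of Theorem 1.* By (6), rounding $y$ gives $\bar h_{r,1}$. We show by induction that each iteration adds exactly the route $\pi_S$ for the current set $S$.

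*The residual is available.* By Proposition 1, level and skeleton vector identify a vertex. The decoder knows the labels of the arcs in $S$ and the skeleton vectors of their endpoints other than $r$. It can compute the corresponding $s_c$, because $|u_{c,i}|\ge m^{-4}$. Hence it can evaluate $h^S_{r,1}$ from (4).

If $S$ contains all arcs, then $|\rho|\le2^{1-P}$ and the decoder stops. Its output is correct, since the skeleton vectors at level $0$ are the features. Otherwise, Proposition 2 and $2^{-P}=4^{-\sigma m^3}$ show that it continues and that

$$\log|\rho|=\Lambda(\pi_S)+O(e^{-m^5}). \tag{8}$$

*The right candidate is found.* Let $\pi'$ be $\pi_S$ without its last step. If $\pi'$ is nonempty, its last arc $e$ lies in $S$. The route listed when $e$ was added is the unique cheapest route ending in $e$. It equals $\pi'$, since otherwise substituting it for $\pi'$ would make $\pi_S$ cheaper. So $\pi'$ is on the list in every case.

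For this prefix and the true pair $(i_k,t_k)$, equation (8) gives the unknown inner product to within $2^{-m^4}$. Lemma 3 returns the true $X_k$, and the candidate passes the test in step 3.

*No other candidate is accepted.* By (8), an accepted pattern has a value of $\Lambda$ within $2^{-m^3}$ of $\Lambda(\pi_S)$. By (E4), it has the same length, indices and vectors as $\pi_S$. Its prefix is a listed route with the same vertices and indices as $\pi'$, so it equals $\pi'$. A different last label $t_k$ would change $\Lambda$ by at least $1/(4N)$. Thus the pattern is that of $\pi_S$.

*Running time and precision.* There are at most $N^3$ arcs, and each iteration tries polynomially many candidates. By (E1), one layer amplifies absolute errors by at most $\sigma^{O(1)}$. Working with $2P$ fractional bits therefore evaluates (4) with error $\sigma^{O(L)}2^{-2P}\le2^{-P}$. It also evaluates (5) and $\log|\rho|$ with error $O(e^{-m^5})$. These computations take time polynomial in $\sigma$. ∎

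## C Missing Proofs for Section 5

### C.1 Simulation by a ReLU Head

We prove Theorem 2.

*Decoding all graphs at once.* The error estimate just given also applies to the encoder. Under (E1), its fixed-point output is within $2^{-P}$ of the exact output.

Run the decoder, with a polynomial time limit, on each of the $J$ outputs. Put each resulting DAG in canonical form by sorting its levels from the bottom up, and take the majority answer. For a fixed rooted graph, the copies succeed independently with probability at least $3/4$. By Hoeffding's inequality, the majority fails with probability at most $e^{-J/8}$. There are at most $n^22^{n^2+nd}$ rooted graphs. For the stated $J$, the majority is thus correct on all of them with probability at least $1-\delta$. This event does not depend on $f$.

*Part (a).* A node's state after $\ell$ layers depends only on its level-$\ell$ color. So we evaluate the given updates once at each vertex of the DAG, from the bottom up.

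*Part (b).* As in [12, 13], we construct a graph that realizes the color. We may replace $G$ by the component of $v$. Since $L=2n$, the levels $C_n$ and $C_{n-1}$ contain the colors of all nodes. The color partition is stable after $n-1$ rounds, so taking first entries is a bijection $C_n\to C_{n-1}$.

The arcs between these two levels therefore give the number $B_{ij}$ of neighbors in stable class $j$ of a node in class $i$. Following first entries down the DAG gives the feature of each class and the class of $v$.

The class sizes are positive integers satisfying

$$n_iB_{ij}=n_jB_{ji},\qquad B_{ij}\le n_j,\qquad B_{ii}<n_i,\qquad n_iB_{ii}\text{ even}.$$

By connectivity, the equations determine the sizes from their total. We try the totals $1,\dots,n$ and keep one for which all conditions hold. The true total is one such choice.

Now build a graph $G'$ with these class sizes and features. Put a $B_{ii}$-regular circulant graph on class $i$. For $i<j$ and $0\le a<n_i$, join node $a$ of class $i$ to the nodes $aB_{ij},\dots,(a+1)B_{ij}-1$ of class $j$, taken modulo $n_j$. Each node of class $j$ is hit $B_{ji}$ times.

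By induction on the level, corresponding classes of $G$ and $G'$ have the same colors. For any node $v'$ of $G'$ in the class of $v$, invariance gives $f(G',v')=f(G,v)$. We apply the circuit for $f$ once, to $(G',v')$.

*Conversion to a ReLU network.* An affine map turns each fixed-point input into a nonnegative integer $z$ of polynomial length. Its bits can be extracted from the most significant one downward, using

$$\mathbf 1[z\ge2^j]=\operatorname{ReLU}(z-2^j+1)-\operatorname{ReLU}(z-2^j).$$

The polynomial-time procedures above have efficiently constructible polynomial-size circuits, into which we hardwire the encoder weights. Each Boolean gate takes $O(1)$ ReLU units. ∎

### C.2 Stable Decoding

We prove Theorem 3. Implied constants depend only on $\Delta$ and $d$.

Let $\mathcal T_\ell$ be the set of all level-$\ell$ colors in which every multiset, at every level, has at most $\Delta$ elements. Since $|\mathcal T_{\ell+1}|\le(|\mathcal T_\ell|+1)^{\Delta+1}$, we have $\log|\mathcal T_L|\le2^{O(L)}$.

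Put $x_c=(h_c,1)$ and $R=\Delta+d+3$. Then $\|a_c\|\le1$, $\|x_c\|\le R$ and $\sum_{c'}t_{cc'}\le R$. Set

$$\gamma=\frac1{256(2\Delta+2)R^2},\qquad\sigma_0=(20R/\gamma)^2,\qquad\eta=2^{-C_1L}.$$

We will choose $C_1$ large and then $C$ large in terms of $C_1$. No implied constant depends on either. For $\xi\sim\mathcal N(0,1)$ and $s\ge\sigma$,

$$\mathbb E\big(\tanh(s\xi)-\operatorname{sign}\xi\big)^2\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}4e^{-4s|t|}\,dt\le\frac1\sigma. \tag{9}$$

*Step 1: concentration.* For colors on the same level and an independent standard Gaussian vector $g$, define

$$K(c,c')=\mathbb E_g\big[\tanh(\sigma\langle g,x_c\rangle)\tanh(\sigma\langle g,x_{c'}\rangle)\big],\qquad\lambda_c=\frac{\mathbb E_\xi[\xi\tanh(\sigma\|x_c\|\xi)]}{\|x_c\|}.$$

By (9) and $\mathbb E|\xi|=\sqrt{2/\pi}$, we have $1/(2R)\le\lambda_c\le1$. For $\kappa\in\mathcal T_\ell$ with $\ell<L$, define probe vectors

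$$p_\kappa^{\ell+1}=a_\kappa,\qquad p_\kappa^{j+1}=m^{-1/2}\,\Theta^{(j+1)}(p_\kappa^j,0)\quad(\ell<j<L).$$

We require, for all $\ell<L$ and $\kappa,\kappa'\in\mathcal T_\ell$,

$$|\langle a_\kappa,a_{\kappa'}\rangle-K(\kappa,\kappa')|\le\eta, \tag{10}$$

and, for all $\ell<j<L$, $\kappa\in\mathcal T_\ell$ and $c\in\mathcal T_j$,

$$|\langle p_\kappa^{j+1},a_c\rangle-\lambda_c\langle p_\kappa^j,h_c\rangle|\le\eta\|p_\kappa^j\|,\qquad\|p_\kappa^{j+1}\|\le2\|p_\kappa^j\|. \tag{11}$$

Condition on the preceding layers. Then $\langle a_\kappa,a_{\kappa'}\rangle$ is an average of $m$ independent variables in $[-1,1]$ with mean $K(\kappa,\kappa')$. Likewise, $\langle p_\kappa^{j+1},a_c\rangle$ is an average of $m$ independent copies of

$$\langle g,(p_\kappa^j,0)\rangle\tanh(\sigma\langle g,x_c\rangle).$$

This variable has sub-Gaussian norm $O(\|p_\kappa^j\|)$. Decomposing $g$ along $x_c$ shows that its mean is $\lambda_c\langle p_\kappa^j,h_c\rangle$. The last inequality in (11) is a chi-square bound.

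Each requirement therefore fails with probability at most $2e^{-\Omega(m\eta^2)}$. There are $\exp(2^{O(L)})$ requirements, so for large $C$ all hold with probability at least $1-\delta$. Assume this from now on.

*Step 2: separation.* We claim that $\|h_c-h_{\tilde c}\|\ge\gamma$ for distinct $c,\tilde c\in\mathcal T_\ell$. This is clear at level $0$.

For the inductive step, $\beta=t_{c\,\cdot}-t_{\tilde c\,\cdot}$ has at most $2\Delta+2$ nonzero entries, with $\|\beta\|_\infty\ge1/2$ and $\|\beta\|_1\le2R$. By Lemma 1, the corresponding sum of signs has second moment at least $\frac14\cdot8\gamma^2=2\gamma^2$. By (9) and the triangle inequality in $L^2$,

$$\sqrt{\beta^\top K\beta}\ge\sqrt2\,\gamma-2R\sigma^{-1/2}\ge1.3\gamma.$$

Now (10) gives $\|h_c-h_{\tilde c}\|^2\ge1.69\gamma^2-4R^2\eta\ge\gamma^2$.

*Step 3: conditioning.* Let $\ell<L$ and $B\subseteq\mathcal T_\ell$ with $|B|\le2^{O(L)}$. We show that the Gram matrix $\Gamma_B$ of $(a_\kappa)_{\kappa\in B}$ satisfies

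$$\lambda_{\min}(\Gamma_B)\ge2^{-O(L)}. \tag{12}$$

We use the Hermite method of [22, 25]. Let $Q$ be the Gram matrix of the unit vectors $x_\kappa/\|x_\kappa\|$. By Step 2 and Lemma 1, its off-diagonal entries have absolute value at most $\sqrt{1-\gamma^2/(4R^4)}$. So for some odd $j=O(L)$, Gershgorin's theorem shows that the entrywise power satisfies $Q^{\odot j}\succeq I/2$.

Let $\alpha_i(s)$ be the $i$-th normalized Hermite coefficient of $\psi_s(t)=\tanh(st)$, and put $A_i=\operatorname{diag}\big(\alpha_i(\sigma\|x_\kappa\|)\big)$. Then

$$K|_B=\sum_{i\ge0}A_iQ^{\odot i}A_i\succeq\tfrac12A_j^2,$$

because every summand is positive semidefinite.

To bound $A_j$, we use $\alpha_j(s)=\mathbb E\,\psi_s^{(j)}(\xi)/\sqrt{j!}$ and the Fourier formula

$$\operatorname{sech}^2t=\int_0^\infty\frac{\omega\cos\omega t}{\sinh(\pi\omega/2)}\,d\omega.$$

For odd $j$ and $s\ge1$, these give

$$|\alpha_j(s)|=\frac1{\sqrt{j!}}\int_0^\infty\frac{\omega/s}{\sinh\big(\pi\omega/(2s)\big)}\,\omega^{j-1}e^{-\omega^2/2}\,d\omega\ge\frac2\pi\,e^{-\pi\sqrt j-2j}\,\frac{j^{j/2}}{\sqrt{j!}}\ge e^{-6j}.$$

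Here we used $\sinh z\le ze^z$ and restricted the integral to $[\sqrt j,2\sqrt j]$. By (10), $\lambda_{\min}(\Gamma_B)\ge\frac12e^{-12j}-|B|\eta$. This proves (12) for large $C_1$.

*Step 4: decoding.* Consider any node of any graph of maximum degree at most $\Delta$. On its color DAG, define

$$\mu_c=t_{rc}\quad(c\in C_{L-1}),\qquad\mu_{c'}=\sum_{c\in C_j}\mu_c\lambda_ct_{cc'}\quad(c'\in C_{j-1},\ 1\le j<L).$$

Put $\mu=0$ outside the DAG. Every DAG vertex below the root has $\mu_c\ge(2R)^{-L}$, and each level has total mass at most $R^L$.

For $\kappa\in\mathcal T_\ell$ and $\ell\le j<L$, put $I_j=\sum_{c\in C_j}\mu_c\langle p_\kappa^{j+1},a_c\rangle$. Then $I_{L-1}=\langle p_\kappa^L,h_r\rangle$. By (2) and (11), $|I_j-I_{j-1}|\le(2R)^L\eta$ for $\ell<j<L$. Since $\|p_\kappa^L\|\le2^L$, we obtain

$$\Big|\langle p_\kappa^L,y\rangle-\sum_{c\in C_\ell}\mu_c\langle a_\kappa,a_c\rangle\Big|\le L(2R)^L\eta+2^{L-CL}. \tag{13}$$

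The decoder treats $\ell=0,\dots,L-1$ in turn. Its candidate set $B$ is $\mathcal T_0$ at level $0$. At higher levels, $B$ consists of the colors in $\mathcal T_\ell$ whose children all lie in the already recovered set $C_{\ell-1}$. Thus $C_\ell\subseteq B$. Since $|C_{\ell-1}|\le(\Delta+1)^L$, we also have $|B|\le2^{O(L)}$.

The decoder computes $a_\kappa$ and $p_\kappa^L$ for all $\kappa\in B$, and solves

$$\Gamma_B\,\hat\mu=\big(\langle p_\kappa^L,y\rangle\big)_{\kappa\in B}.$$

By (12) and (13), for large $C_1$ and $C$,

$$\|\hat\mu-\mu|_B\|_\infty\le2^{O(L)}(\eta+2^{-CL})\le\tfrac18(2R)^{-L}.$$

Thresholding $\hat\mu$ at $\frac12(2R)^{-L}$ therefore recovers $C_\ell$. At level $L-1$, rounding $\hat\mu$ to multiples of $1/2$ gives the row $(t_{rc})_c$, and hence $r=c_v^{(L)}$.

The algorithm uses $\operatorname{poly}(m)$ arithmetic operations and evaluations of tanh. Working precision $O(L\log(\sigma m))$ keeps the additional error in $\hat\mu$ below $\frac18(2R)^{-L}$. The running time is therefore $\operatorname{poly}(m,\log\sigma)$. ∎
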